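# A Classification of the Authentic Flat Cluster Methods

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Let a graph on a finite set $P$ record which pairs of objects are similar. Day called a cluster authentic when the lines inside it suffice to produce it, and he decided which members of four families of flat cluster methods form only authentic clusters. Here the question is settled for all flat cluster methods. Such a method is authentic exactly when it acts by repeatedly completing subgraphs from a class of noncomplete graphs with the following feature: if $s$ is the least order in the class, then either $|P|\le s$ or some member with at most $s+1$ points has a point of degree at most two. For methods that act by completing subgraphs, we also find the possible sizes of nonauthentic clusters and construct the unique finest authentic coarsening. The authentic flat methods whose closure is that of a matroid are shown to form a three-parameter family, and this family yields a sharp bound on cohesion for authentic flat methods.

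## 1. INTRODUCTION AND SUMMARY

Throughout, $P$ is a set of $p\ge2$ points, and a graph on $P$ is identified with its set of lines. For $Q\subseteq P$, we write $K(Q)$ for the set of all pairs in $Q$, and $G[Q]$ for $G\cap K(Q)$. The set $Q$ is *complete* in $G$ if $K(Q)\subseteq G$.

A flat cluster method in the sense of Jardine and Sibson [12] enlarges a graph $G$ to a closure $\overline G$ and reports the maximal complete sets of $\overline G$ as clusters. The method $B_k$, for example, repeatedly supplies the missing line of any copy of $K_{k+2}-e$. The methods $\delta_k$, $\lambda_k$, and $\kappa_k$ repeatedly complete the subgraphs that are, respectively, connected with minimum degree at least $k$, $k$-line-connected, and $k$-point-connected. For $k=1$ all four are single linkage.

A cluster may owe its existence to lines outside it. Day [8] called a cluster $Q$ of $G$ *authentic* if it is also a cluster of $G[Q]$, and *specious* otherwise. A method is authentic if it never forms a specious cluster. His main result [8, Theorem 2 and the remark after it] is that each of $\delta_k,\lambda_k,\kappa_k,B_k$ is authentic if and only if $k\le2$ or $p\le k+2$. He also mentions a graph-theoretic characterization of authentic flat methods in a preliminary report [7]. We have not seen that report and cannot say how far it overlaps with Sec. 4.

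The same requirement is now usually called excisiveness. For functorial methods without overlap, Carlsson and Mémoli [4] showed that it is equivalent to being generated by a class of test objects. Agdur [1] proved analogous equivalences for graph and hypergraph clustering schemes. For flat methods, generation by test graphs is not enough, as $\kappa_3$ shows. Culbertson et al. [5, 6] put overlapping methods in functorial form, and it is noted in [6] that the functors studied there need not be excisive.

Section 2 introduces completion methods, which include Day's four families. In Sec. 3 we decide, for every completion method, which clusters of a given output can be specious and what sizes they can have. The main result, in Sec. 4, classifies all authentic flat methods, without assuming Day's consistency property or any connectivity condition. Day's theorem is a special case. In Sec. 5 we construct the finest authentic coarsening of each completion method, which gives authentic versions of Day's methods for every $k$, and we list the authentic methods that arise from matroids. Section 6 measures the cohesion that an authentic method can demand.

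## 2. FLAT CLUSTER METHODS AND COMPLETION

An *indicator family* is a set of graphs on $P$ that is closed under intersection and relabeling and contains $K(P)$ and at least one other graph. It defines a *flat cluster method* $\rho$. The members of the family are called *closed*, $\overline G$ is the least closed graph containing $G$, and the clusters of $G$ are the maximal complete sets of $\overline G$. Closure is monotone and commutes with relabeling. The empty graph is closed, since it is the intersection of the relabelings of any closed graph other than $K(P)$.

We say that $G$ *binds* a set $Q$ if $Q$ is complete in $\overline{G[Q]}$. Since $\overline{G[Q]}\subseteq\overline G$, a cluster of $G$ is authentic exactly when $G$ binds it.

The *overlap parameter* of $\rho$ is the least $k\ge1$ such that $K(Q)-e$ binds $Q$ whenever $|Q|\ge k+2$ and $e\in K(Q)$. The condition is vacuous for $k=p-1$, so $k\le p-1$. A cluster is *large* if it has at least $k+2$ points.

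LEMMA 1

*Let $\rho$ be a flat cluster method with overlap parameter $k$.*

(a) *If $|Q|\le k+1$ and $G$ binds $Q$, then $Q$ is complete in $G$.*

(b) *Distinct clusters of a graph share at most $k-1$ points.*

*Proof.* (a) If $G$ omits $e\in K(Q)$, then $K(Q)-e$ binds $Q$. Here $|Q|\ge3$, because the empty graph is closed. By relabeling and monotonicity the overlap parameter is at most $|Q|-2<k$, a contradiction.

(b) Distinct clusters $Q,R$ contain points $u\in Q\setminus R$ and $v\in R\setminus Q$ that are nonadjacent in the closure. With $k$ common points these would induce $K_{k+2}-e$ in a closed graph. ∎

A *property* is an isomorphism-closed class $\pi$ of noncomplete graphs, each having at least one line. Its members may have any finite order and may have isolated points. A set $X\subseteq P$ is a *$\pi$-set* of $G$ if $G$ contains a copy, not necessarily induced, of a member of $\pi$ whose point set is $X$.

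The graphs in which every $\pi$-set is complete form an indicator family. Its method $\rho_\pi$ is called a *completion method*. The closure under $\rho_\pi$ is reached by completing $\pi$-sets one after another for as long as possible.

The method $B_k$ comes from the single graph $K_{k+2}-e$. The methods $\delta_k,\lambda_k,\kappa_k$ come from the noncomplete graphs of the kinds named in Sec. 1. In all four cases every member has minimum degree at least $k$, and $K_{k+2}-e$ is a member of least order. Their overlap parameter is therefore $k$ whenever $k\le p-1$.

Part (c) of the next lemma abstracts Day's argument for $k\le2$. The same idea underlies the clique process of Balogh, Bollobás, and Morris [2].

LEMMA 2

*Let $\rho_\pi$ have overlap parameter $k$.*

(a) *Every member of $\pi$ has at least $k+2$ points.*

(b) *If $H\ne K(P)$ is closed, then $H[S]$ is closed for every $S\subseteq P$.*

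(c) *A cluster $Q$ of $G$ is authentic if every $\pi$-set of $\overline G$ having at least two points in $Q$ is contained in $Q$.*

*Proof.* (a) A member with at most $p$ points binds its own point set, so Lemma 1(a) applies. Any other member has at least $p+1\ge k+2$ points.

(b) We first show that $H$ contains no copy of a member $F$ having an isolated point $z$. The point set of such a copy would lie in a cluster $Q\ne P$. Choose $v\notin Q$, and $w\in Q$ not adjacent to $v$. Place $F-z$ on a subset of $Q$ containing $w$, and place $z$ at $v$. This gives an incomplete $\pi$-set, a contradiction. Hence every $\pi$-set of $H[S]$ lies in $S$. It is complete in $H$, and so in $H[S]$.

(c) Let $G=G_0\subseteq\dots\subseteq G_t=\overline G$, where $G_i$ is obtained by completing a $\pi$-set $X_i$ of $G_{i-1}$. A step that adds a line inside $Q$ has $X_i\subseteq Q$, so that $X_i$ is a $\pi$-set of $G_{i-1}[Q]$. By induction $G_i[Q]\subseteq\overline{G[Q]}$ for all $i$, and the case $i=t$ says that $G$ binds $Q$. ∎

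## 3. CLUSTERS THAT CAN BE SPECIOUS

Many graphs have the same closure. For completion methods, the output alone reveals which clusters are authentic in all of them.

THEOREM 1

*Let $\rho$ be a flat cluster method, and let $Q$ be a cluster of a closed graph $H$.*

(a) *If a large cluster $R\ne Q$ of $H$ shares at least two points with $Q$, then $Q$ is specious in some graph with closure $H$.*

(b) *If there is no such $R$ and $\rho$ is a completion method, then $Q$ is authentic in every graph with closure $H$.*

*Proof.* (a) Put $S=Q\cap R$, and choose distinct $x,y\in S$ and a point $v\in R\setminus Q$. For $A\subseteq Q-x$ let
$$J(A)=K(Q-x)\cup\{xw:w\in A\}.$$
By relabeling and monotonicity, there is an integer $t\le|Q|-1$ such that $J(A)$ binds $Q$ exactly when $|A|\ge t$.

Suppose that $J(S-x)$ binds $Q$. Transposing $x$ and $v$ turns it into a subgraph of $H$ that binds $Q-x+v$. Then $v$ is adjacent in $H$ to all of $Q-x$, and also to $x$, contrary to the maximality of $Q$. Hence $t\ge|S|$.

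Choose $A$ with $S-x\subseteq A\subseteq Q-x$ and $|A|=t$, and put
$$G=(H\setminus K(Q))\cup J(A-y).$$
Then $G[Q]=J(A-y)$ does not bind $Q$. On the other hand, $G[R]=K(R)-xy$ and $R$ is large, so $xy\in\overline G$. Thus $\overline G$ contains $J(A)$ and hence $K(Q)$. It follows that $\overline G=H$ and that $Q$ is specious in $G$.

(b) Let $\rho=\rho_\pi$. By Lemma 2(a), each $\pi$-set of $H$ lies in a large cluster. If the $\pi$-set has two points in $Q$, that cluster is $Q$. Now apply Lemma 2(c). ∎

The sizes of specious clusters are determined by graphs made of two cliques. For a method with overlap parameter $k$, let $D(m,j)=K(Q)\cup K(R)$, where
$$|Q|=m,\qquad |R|=k+2,\qquad |Q\cap R|=j.$$
This graph is defined when $2\le j<\min\{m,k+2\}$ and $m+k+2-j\le p$.

THEOREM 2

*A completion method forms a specious cluster with $m$ points if and only if $D(m,j)$ is closed for some $j$. The set of such $m$ is either empty or an interval $\{3,\dots,M\}$ with $M\le p-3$.*

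*Proof.* We begin with an observation.

(†) If a closed graph $H$ contains $D=K(Q)\cup K(R)$, and $Q\cup R$ is not complete in $H$, then $D$ is closed.

Indeed, Lemma 2(b) gives $\overline D\subseteq H[Q\cup R]\ne K(Q\cup R)$. The lines of $K(Q\cup R)\setminus D$ form one orbit under the automorphisms of $D$, so $\overline D$ contains none of them.

If $D(m,j)$ is closed, then $Q$ and $R$ are clusters of it, and Theorem 1(a) gives a specious cluster with $m$ points. Also $j\le k-1$ by Lemma 1(b), so $m\le p-3$.

Conversely, let $Q$ be specious in $G$, with $|Q|=m$. By Theorem 1(b), another large cluster $R'$ shares $j\ge2$ points with $Q$. Here $j<m$ and $j<k$. Choose $R$ with $Q\cap R'\subseteq R\subseteq R'$ and $|R|=k+2$. Then (†), applied to $\overline G$, shows that $D(m,j)$ is closed.

Finally, let $D(m,j)$ be closed with $m\ge4$. If $j\le m-2$, remove from $Q$ a point of $Q\setminus R$. If $j=m-1$, remove from $Q$ a point of $Q\cap R$, leaving $R$ unchanged. By (†), the resulting graph $D(m-1,j)$ or $D(m-1,j-1)$ is closed. ∎

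For example, let $k\ge3$ and $p\ge k+3$. Under $\delta_k$ and $\lambda_k$, the graph $D(m,j)$ is closed exactly when $m\le k$, so $M=k$. Under $\kappa_k$ and $B_k$, the graph $D(p-3,k-1)$ is closed, so $M=p-3$. These are the two behaviors found by Day.

The contrast between them has a general cause. For any flat method with overlap parameter $k\le p-3$, symmetry shows that the closure of $D(p-k,2)$ is either itself or $K(P)$. Hence the method either forms a specious cluster with $p-k$ points, or makes a single cluster of a graph having a two-point cutset.

## 4. THE AUTHENTIC FLAT CLUSTER METHODS

Call a closed graph *separated* if each large cluster shares at most one point with each other cluster. Let $E_k$ be the graph obtained from $K_{k+2}$ by adding a point of degree two. This is the closure of the counterexample in Day's proof, and it turns out to be the only obstruction for completion methods.

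LEMMA 3

*For a flat cluster method with overlap parameter $k$, a closed graph $H$ is separated if and only if the point set of every copy of $E_k$ in $H$ is complete.*

*Proof.* In a copy of $E_k$, the subgraph $K_{k+2}$ lies in a large cluster. The triangle at the added point lies in a cluster sharing at least two points with it. If $H$ is separated, these clusters coincide.

If $H$ is not separated, there are a large cluster $Q$ and a point $v\notin Q$ with two neighbors $x,y\in Q$. Some $w\in Q$ is not adjacent to $v$. Then $v$, together with any $k+2$ points of $Q$ that include $x,y,w$, carries a copy of $E_k$ whose point set is incomplete. ∎

For a property $\pi$, let $s$ be the least order of a member, with $s=\infty$ if $\pi$ is empty. Consider the following condition.

(A) *Either $p\le s$, or some member of $\pi$ with at most $s+1$ points has a point of degree at most two.*

THEOREM 3

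*For any flat cluster method $\rho$ on $P$, the following are equivalent.*

(a) *$\rho$ is authentic.*

(b) *$\rho$ is a completion method, and every closed graph is separated.*

(c) *$\rho=\rho_\pi$ for a property $\pi$ satisfying* (A).

*Proof.* Suppose (a) holds. Every closed graph is separated by Theorem 1(a). To obtain a property we use the device of [1, 4]: let $\pi$ consist of all graphs isomorphic to a noncomplete graph that has point set $X\subseteq P$ and binds $X$. Each has a line, because the empty graph is closed. Every $\pi$-set of a closed graph is complete.

If $G$ is not closed, take $e\in\overline G\setminus G$ and a cluster $Q$ containing its endpoints. By authenticity $G$ binds $Q$, so $Q$ is an incomplete $\pi$-set of $G$. Hence $\rho=\rho_\pi$, and (b) holds.

Suppose (b) holds. Write $\rho=\rho_\pi$, and let $k$ be the overlap parameter. By Lemma 3, adjoining $E_k$ to $\pi$ does not change the closed graphs. The enlarged property has least order $s\ge k+2$ by Lemma 2(a). Its member $E_k$ has $k+3\le s+1$ points and a point of degree two. Thus (c) holds.

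Suppose (c) holds. Let $Q$ be a cluster of a closed graph $H$, and let $X$ be a $\pi$-set of $H$ containing distinct points $x,y\in Q$. By Lemma 2(c), it suffices to prove $X\subseteq Q$. If $p\le s$, then $X=P$ is complete in $H$, so $Q=P$.

Otherwise take a member $F$ as in (A), of order $n\le s+1$, and let $z$ be a point of minimum degree $d$ in $F$. Then $d\le2$, and $d\le n-2$ since $F$ is noncomplete. Let $v\in Q\setminus X$ and $w\in X\setminus\{x,y\}$. Since
$$d+1\le n-1\le s\le|X|,$$
there is a set $Y\subseteq X$ of $n-1$ points that contains $w$ and $d$ chosen points from $\{x,y\}$. Map $z$ to $v$, its neighbors to the chosen points, and the rest of $F$ to the rest of $Y$. As $Y$ is complete, this is a copy of $F$ in $H$. Therefore $Y+v$ is complete, and $vw\in H$.

It follows that $Q\cup X$ is complete, so $X\subseteq Q$ by maximality. Thus (a) holds. ∎

Apart from (A), the property in (c) is unrestricted, so the theorem describes how to construct all the authentic methods. In particular, in an authentic flat method two clusters can share a line only if both were already complete in the input. This follows from (b) and Lemma 1(a).

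When a method is given by a property without isolated points, authenticity can be read from that property itself.

THEOREM 4

*If no member of the property $\pi$ has an isolated point, then $\rho_\pi$ is authentic if and only if $\pi$ satisfies* (A).

*Proof.* Sufficiency is part of Theorem 3. Suppose that (A) fails. Then $p\ge s+1$, and every member with at most $s+1$ points has minimum degree at least three. In particular $s\ge5$.

Choose a set $X$ of $s$ points, distinct $x,y\in X$, and $v\notin X$. Put $H=K(X)\cup\{vx,vy\}$. Since members have no isolated points, every $\pi$-set of $H$ lies in $X+v$. By the degree condition it lies in $X$. Hence $H$ is closed.

The set $X$ is a $\pi$-set of $G=H-xy$, so $\overline G=H$, and $\{v,x,y\}$ is a cluster of $G$. The path $\{vx,vy\}$ has no $\pi$-set and is closed. This cluster is therefore specious. ∎

For $\delta_k,\lambda_k,\kappa_k$, and $B_k$ we have $s=k+2$. All members have minimum degree at least $k$, with equality for $K_{k+2}-e$. Condition (A) thus reads "$p\le k+2$ or $k\le2$," which is Day's theorem.

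A second application is to graph bootstrap percolation [2, 3]. Given a graph $F$, the *$F$-method* repeatedly adds any line that completes a new copy of $F$. Thus $B_k$ is the $K_{k+2}$-method.

COROLLARY

*Let $F$ have $n<p$ points and minimum degree at least two. The $F$-method is authentic if and only if $F$ binds its own point set under that method and has a point of degree at most three.*

*Proof.* No graph $F-e$ has an isolated point. Hence every $K(X)$ is closed, as is every graph whose lines cover fewer than $n$ points.

Suppose the method is authentic, and place $F$ on $X$. A line $e$ of $F$ lies in a cluster $Q\subseteq X$ of $F-e$. This cluster is bound by $F-e$ but is not complete in it, so $Q=X$. Thus $F$ binds $X$.

Whenever $F$ binds $X$, the method is $\rho_\pi$ for the class $\pi$ of all graphs $F-e$. Here $s=n<p$, and (A) holds exactly when $F$ has a point of degree at most three. Apply Theorem 4. ∎

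## 5. AUTHENTIC METHODS BASED ON CONNECTIVITY AND ON COUNTING

Call $\sigma$ *coarser* than $\rho$, and $\rho$ *finer* than $\sigma$, if every $\sigma$-closed graph is $\rho$-closed. One might try to repair a specious method by moving in either direction.

For Day's methods with $k\ge3$, refinement gives only degenerate answers. Every $E_j$ that fits in $P$ is closed under these methods, and hence under any finer method. By Theorem 3 and Lemma 3, an authentic finer flat method has overlap parameter at least $p-2$. By Lemma 1(a), its closure sends each graph either to itself or to $K(P)$.

Coarsening, by contrast, has a best possible outcome. If $\rho=\rho_\pi$ has overlap parameter $k$, let $\rho^*$ be the completion method obtained by adjoining $E_k$ to $\pi$. The one additional rule is that a point with two neighbors in a large cluster joins that cluster.

THEOREM 5

*Let $\rho$ be a completion method.*

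(a) *$\rho^*$ is authentic and coarser than $\rho$, and every authentic flat method coarser than $\rho$ is coarser than $\rho^*$.*

(b) *A $\rho$-closed graph $H$ is $\rho^*$-closed if and only if no graph with $\rho$-closure $H$ has a specious $\rho$-cluster.*

*Proof.* By Lemma 2(a), the enlarged property satisfies (A), so $\rho^*$ is authentic. By Lemma 3, its closed graphs are the separated $\rho$-closed graphs. Theorem 1 now gives (b).

Let $\sigma$ be authentic and coarser than $\rho$. Its overlap parameter is at most $k$. By Theorem 3, in a $\sigma$-closed graph a cluster with at least $k+2$ points shares at most one point with any other cluster. Hence every $\sigma$-closed graph is $\rho^*$-closed. ∎

Thus $\delta_k^*,\lambda_k^*,\kappa_k^*$, and $B_k^*$ are authentic for all $k$ and $p$. Each differs from the original method only on inputs whose original output could conceal a specious cluster.

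The closure of single linkage is the closure operator of the graphic matroid. We next find all authentic flat methods whose closure is that of a matroid on $K(P)$. Let $\nu(J)$ be the number of points covered by a set $J$ of lines. For integers $a\ge-3$, $b\ge-1$, and $c\ge1$, put
$$g(n)=\min\{2n+a,\;n+b,\;c\}.\tag{1}$$
Since $g$ is nondecreasing and concave, $g(\nu(J))$ is a nondecreasing, integer-valued, submodular function of $J$. By Edmonds' construction [9], the sets $I$ satisfying
$$|J|\le g(\nu(J))\quad\text{for every nonempty }J\subseteq I\tag{2}$$
are the independent sets of a matroid. It has no loops, since $g(2)\ge1$, so its flats form an indicator family. We call the resulting method the *count method* of $g$.

Count matroids are classical, and the structure of their components under linear counts is well known [14, 15]. The main point of the next theorem is that the list (1) is exhaustive. The comparison of rank increments in the proof is a familiar argument for symmetric matroids; see [10, 13].

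THEOREM 6

*A flat cluster method whose closure is a matroid closure is authentic if and only if it is the count method of a function* (1).

*Proof.* Consider a count method. Let $C$ be a circuit, let $X$ be the set of points it covers, and let $e\in C$. Then
$$g(|X|)\le|C|-1\le g(\nu(C-e))\le g(|X|).$$
Hence $K(X)$ has rank $g(|X|)$ and is spanned by $C-e$. The method is therefore $\rho_\pi$, where $\pi$ consists of the graphs $C-e$, each taken on the point set of $C$.

If $p\le s$, then (A) holds. Otherwise let $|X|=s$, and let $E=K(X)\cup\{vx,vy\}$ be a copy of $E_{s-2}$. The rank of $K(X+v)$ is at most $g(s)+2$. If $E$ has rank $g(s)+2$, it spans $K(X+v)$. If not, one of $vx,vy$ lies in the closure of the rest of $E$. Permuting $X$ while fixing the endpoint of the other line then shows again that $E$ spans $K(X+v)$. So $E_{s-2}$ may be adjoined to $\pi$ without changing the method, which is authentic by Theorem 3.

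Conversely, let the method be authentic, and let $f(n)$ be the rank of $K_n$. Let $C$ be a circuit and $e\in C$. Some cluster $Q$ of $C-e$ contains the endpoints of $e$, and $(C-e)[Q]$ spans $K(Q)$. The minimality of $C$ forces $C\subseteq K(Q)$. Thus $C-e$ spans all pairs of points covered by $C$, and
$$|C|=f(\nu(C))+1.$$
Independence is consequently described by (2) with $f$ in place of $g$. It suffices to find a function (1) such that
$$f(n)=\min\left\{\tbinom n2,\,g(n)\right\}\qquad(2\le n\le p).\tag{3}$$

If $K(P)$ is independent, take $a,b,c$ large. Otherwise let $r\ge3$ be least such that $K_r$ is dependent. By symmetry, the overlap parameter is $r-2$.

For $n<p$ put $\Delta_n=f(n+1)-f(n)$. This is the least number of lines from a new point to $K_n$ that, together with $K_n$, span $K_{n+1}$. If $\Delta_n<n$ and $n+2\le p$, then $\Delta_{n+1}\le\Delta_n$. Indeed, if a new point has $\Delta_n$ neighbors in $K_{n+1}$, then these neighbors and any one further point of $K_{n+1}$ lie in a common $K_n$.

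Since $\Delta_{r-1}<r-1$, we obtain $\Delta_{r-1}\ge\Delta_r\ge\cdots$. If $r<p$, then Theorem 3 and Lemma 3 give $\Delta_r\le2$. Put $t=\min\{2,\Delta_{r-1}\}$ and define
$$g(n)=\begin{cases}f(r)-t(r-n),&2\le n<r,\\ f(n),&r\le n\le p.\end{cases}$$
Then $g$ is concave, with increments in $\{0,1,2\}$.

We have $g(r-1)\ge f(r-1)=\binom{r-1}2$. Since $\binom{n+1}2-\binom n2=n\ge t$ for $n\ge2$, it follows that $g(n)\ge\binom n2$ for $2\le n<r$. This proves (3).

By concavity, $g$ has the form (1) on $\{2,\dots,p\}$, where $a,b,c$ are the maxima of $g(n)-2n$, $g(n)-n$, and $g(n)$. The required bounds on these integers follow from $g(2)\ge1$. ∎

## 6. COHESION UNDER AUTHENTIC METHODS

Let $m(n,\rho)$ be the least number of lines in a graph that binds a given set of $n$ points. If $\rho$ is authentic and every $K(Q)$ is closed, this is the number that normalizes the cohesion index of [8, Sec. 5]. For Day's connectivity methods with $k\ge2$, it grows like $kn/2$. Authenticity limits the coefficient of $n$ to two, however large $k$ may be.

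THEOREM 7

*Let $k\ge2$ and $k+2\le n\le p$.*

(a) *Every authentic flat method $\rho$ with overlap parameter $k$ satisfies*
$$m(n,\rho)\le 2n+\frac{k^2-k-8}{2},$$
*and equality holds for $B_k^*$.*

(b) *For $\rho\in\{\delta_k,\lambda_k,\kappa_k\}$ with $k\ge3$,*
$$m(n,\rho^*)=\begin{cases}\lceil 3n/2\rceil,&k=3,\\ \lceil k(k+2)/2\rceil+2(n-k-2),&k\ge4.\end{cases}$$

*Proof.* (a) Write $g(n)$ for the stated bound, so that $g(k+2)=\binom{k+2}2-1$. Form $G_n$ from $K_{k+2}-e$ by successively adding $n-k-2$ points of degree two. It has $g(n)$ lines, and it binds its point set by Theorem 3 and Lemma 3. This gives the inequality. It applies to $B_k^*$, which has overlap parameter $k$ because $K_{k+1}-e$ remains closed.

For the reverse inequality, use the count method of $g$, taking $b$ and $c$ large in (1). In its matroid $K_{k+2}$ is dependent, so by symmetry the method is coarser than $B_k$. By Theorems 5 and 6 it is coarser than $B_k^*$. Hence $m(n,B_k^*)$ is at least the rank of $K_n$.

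Now $\binom i2\le g(i)$ for $i=2$ and $i=k+1$, and by convexity for all $i$ between. Thus $K_{k+2}-e$ satisfies (2). Adding a point of degree two preserves (2), because $g$ has slope two and $g(2)\ge1$. So $G_n$ is independent, and $K_n$ has rank at least $g(n)$.

(b) Harary [11] showed that for $2\le k<N$ there is a $k$-point-connected graph with $N$ points and $\lceil kN/2\rceil$ lines. For $k=3$ take $N=n$. For $k\ge4$ take $N=k+2$ and add points of degree two. These graphs give the upper bounds.

For the lower bounds, let $\pi$ be the property of $\rho$ from Sec. 2, and let $G\subseteq K(Q)$ bind the $n$-set $Q$ under $\rho^*$. Choose a sequence of steps leading from $G$ to $K(Q)$, each completing a copy of $E_k$ or of a member of $\pi$. Steps that add no line are allowed. Precede every $E_k$-step by a $\pi$-step on its subgraph $K_{k+2}$, and finish with a $\pi$-step on $Q$.

Call a point *new* at the first step that involves it. At each step, count the lines of the chosen copy that meet a new point. These lines belong to $G$, and no line is counted at two different steps.

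An $E_k$-step has at most one new point, and counts two lines if it has one. A $\pi$-step with $t$ new points counts at least $kt/2$ lines. For $k=3$ the total is therefore at least $3n/2$. For $k\ge4$, the first step is a $\pi$-step with $t\ge k+2$, so the total is at least
$$\frac{kt}2+2(n-t)\ \ge\ \frac{k(k+2)}2+2(n-k-2).$$
Rounding up completes the proof. ∎
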